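\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,framed,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{protocol}{Protocol}
\newtheorem{algo}{Algorithm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cc}{\mathbf{c}}
\DeclareMathOperator{\supp}{supp}

\title{Perfectly Secure Message Transmission with\\ Order-Optimal Communication in Four Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Perfectly Secure Message Transmission (PSMT), Alice must convey a secret to Bob over $n$ two-way channels, $t$ of which are read and overwritten by an unbounded adversary. Neither error nor leakage is tolerated. For $n=2t+1$ and a one-bit secret, Spini and Z\'emor gave a two-round protocol that transmits $O(n^2\log n)$ bits, against a lower bound of $\Omega(n)$.

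We determine the communication complexity of PSMT up to a constant factor, provided that at least four rounds are allowed. For all $t\geq1$, $n>2t$ and $\ell\geq1$, the number of bits needed to convey an $\ell$-bit secret is
\[
\Theta\left(\frac{n\ell}{n-2t}+t\log\frac{2n}{n-2t}\right),
\]
and four rounds attain this bound. For $n=2t+1$ our protocol runs in polynomial time and transmits $n\ell+O(\ell+n\log n)$ bits. One secret bit thus costs $\Theta(n\log n)$, and the optimal transmission rate $n+o(n)$ is reached as soon as $\ell/\log n\to\infty$. We also prove that for $n=2t+1$, every two-round protocol whose first message is $(t+1)$-wise independent across the channels, as that of Spini and Z\'emor is, transmits $\Omega(n^2)$ bits.
\end{abstract}

\textbf{Keywords}: Perfectly Secure Message Transmission, Communication Complexity

\section{Introduction}\label{sec:intro}

Perfectly Secure Message Transmission (PSMT) goes back to Dolev, Dwork, Waarts and Yung~\cite{DDWY}. A sender Alice and a receiver Bob, who share no key, are joined by $n$ channels. An adversary Eve of unlimited computing power holds $t$ of the channels, and can read and replace everything that they carry. Alice has a secret of $\ell$ bits, which Bob must always recover and about which Eve must learn nothing. A \emph{round} is a transmission in one direction. One round is enough exactly when $n\geq 3t+1$, and with two or more rounds the problem is solvable exactly when $n\geq2t+1$~\cite{DDWY}.

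Much of the later work asks how many bits have to be transmitted, above all in the extremal case $n=2t+1$. Two figures are commonly reported: the \emph{communication complexity}, which is the cost of a one-bit secret, and the \emph{transmission rate}, which is the total cost divided by $\ell$.

For long secrets the order of magnitude is known. The rate is $\Omega(n/(n-2t))$ in any number of rounds~\cite{SNP,FFGV,SPP}. For $n=2t+1$ and two rounds, Sayeed and Abu-Amara~\cite{SA} obtained rate $O(n^3)$, Agarwal, Cramer and de Haan~\cite{ACH} obtained rate $O(n)$ with exponential computation, and Kurosawa and Suzuki~\cite{KS} obtained it in polynomial time. Spini and Z\'emor~\cite{SZ} lowered the rate to $5n+o(n)$. Resch and Yuan~\cite{RY} lowered it to $2n+o(n)$, which they showed to be optimal in a restricted class of two-round protocols. Fitzi et al.~\cite{FFGV} reached constant rate for $n\geq(2+\varepsilon)t$ and secrets of polynomial length.

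Short secrets are less well understood. Kurosawa and Suzuki needed a secret of order $n^2\log n$ bits to reach rate $O(n)$, and asked whether a shorter one would do. Spini and Z\'emor brought this length down to $n\log n$ and the communication complexity down to $O(n^2\log n)$. They noted that no lower bound beyond $\Omega(n)$ was available, and doubted that their approach could go below $n^2$. Every published protocol for $n=2t+1$ that we know of, whatever its number of rounds, transmits $\Omega(n^2)$ bits in the worst case.

We settle the order of the communication for all parameters at once, as long as four rounds are permitted. Throughout the paper we write $g:=n-2t$, logarithms are binary, and implied constants are absolute.

\begin{thm}\label{thm:upper}
For all $t\geq1$, $n\geq 2t+1$ and $\ell\geq1$ there is a PSMT protocol for $\ell$-bit secrets that has at most four rounds and transmits at most
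\[
\frac{n\ell}{g}+O\left(\ell+t\log\frac{2n}{g}\right)
\]
bits. If $\log(2n/g)$ is replaced by $\log(2t)$, which changes nothing when $n=2t+1$, then Alice and Bob can moreover be made to run in time polynomial in $n$ and $\ell$.
\end{thm}

\begin{thm}\label{thm:lower}
For the same parameters, every PSMT protocol, with any number of rounds, transmits at least
\[
\max\left\{\frac{n\ell}{g},\ n\log\left(1+\frac{t+1}{g}\right)\right\}
\ \geq\ \max\left\{\frac{n\ell}{g},\ \frac t3\log\frac{2n}{g}\right\}
\]
bits.
\end{thm}

For $n=2t+1$ and four or more rounds, the communication complexity is therefore $\Theta(n\log n)$. Rate $O(n)$ is achievable if and only if $\ell=\Omega(\log n)$, and the rate is $n+o(n)$, with the best possible leading constant, once $\ell/\log n\to\infty$. When $n\geq(2+\varepsilon)t$ for a fixed $\varepsilon>0$, the cost is linear in $\ell+t$ for secrets of every length.

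The main contribution is Theorem~\ref{thm:upper}. Theorem~\ref{thm:lower} combines two known arguments: the transcripts of a PSMT protocol form a secret sharing scheme (see~\cite{FFGV}), and shares obey the bound of Kilian and Nisan, published and extended in~\cite{CCX}. That lower bound only counts the cost of handing out shares of the secret. Theorem~\ref{thm:upper} says that overcoming an active adversary adds no more than a constant factor to it.

Our protocol uses two more rounds than that of~\cite{SZ}, but it opens in the same way, with Bob sending independent random codewords. Our last result shows that after such an opening a single reply cannot be enough. This confirms the doubt expressed in~\cite{SZ}, and shows that the protocol given there is within a logarithmic factor of the best that its first round allows.

\begin{thm}\label{thm:two}
Let $n=2t+1$. Consider a two-round PSMT protocol in which Bob speaks first, and in which any $t+1$ of the $n$ strings that he sends are mutually independent. Then Alice sends at least $t/4-1$ bits on every channel, however long Bob's message is.
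\end{thm}

The next section describes the protocol informally and indicates where its ingredients come from.

\section{Protocol Overview}\label{sec:overview}

Take $n=2t+1$ and a secret consisting of one symbol of a field of size polynomial in $n$. Our budget is a constant number of symbols per channel. Broadcasting a symbol means repeating it on every channel, so we can afford only a constant number of broadcast symbols. In particular we cannot broadcast a single word of length $n$, and Bob cannot send the $t+1$ codewords required by the pseudo-basis technique of~\cite{KS,SZ}.

Bob starts by sending a constant number of random Reed--Solomon codewords of dimension $t+1$. Alice forms a few linear combinations of what she receives, which we call \emph{test words}, and gives up their privacy. If Bob sees the test words, he can compare them with what he sent and obtain a set $U$ of corrupted channels. Alice chooses the combinations so that one of two things happens. Either $U$ contains every position in which the words carrying the key were altered, and the parties can agree on a one-time pad. Or $U$ has at least $5t/9$ elements, and the channels outside $U$ are so predominantly honest that they support one-round PSMT at constant rate.

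The principle that an attack either fails or exposes channels is already in~\cite{DDWY}. The test words refine the ``special word'' of~\cite{SZ}, which is guaranteed to expose at most $t/3$ channels. One-round transmission needs $t/2$, and we pass this mark by applying the idea twice, with a list-decoding step in between.

Alice must now get the test words to Bob. She encodes them with a code of constant rate. Bob cannot decode it uniquely, but he can narrow the message down to two candidates. He broadcasts a position in which the candidates differ, and Alice will later answer with one bit. This way of resolving a list is familiar from~\cite{Orlitsky,Guruswami}. To save rounds, Bob does not wait for the answer and treats both candidates in parallel.

The remaining obstacle is that Bob must tell Alice the set $U$, which takes $\Omega(n)$ bits to describe. Here a list will not do: if Alice acted on a false set, she would hand her secret to Eve. We show that a set of \emph{corrupted} channels can be sent with perfect reliability, in one round, using $O(\log n)$ bits per channel. Suppose that Alice hesitates between two sets $U_1$ and $U_2$. Each comes with a set $T_i\supseteq U_i$ of $t$ channels that Eve would have to hold, and the two encodings agree on the set $I$ of channels outside $T_1\cup T_2$. Counting gives
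\[
|I|=1+|T_1\cap T_2|>|U_1\cap U_2|.
\]
Now let every channel name a few elements of the set, selected by an expander graph so that any $k$ channels name at least $k$ different elements. Then $|U_1\cap U_2|\geq|I|$, a contradiction. This works while $I$ is small, and an ordinary code deals with large $I$. It is the main new ingredient of the paper. It can be viewed as a form of the generalized broadcast of~\cite{KS} that operates at all scales simultaneously.

For larger $g$ the symbols have to be shorter than $\log n$ bits. As is customary in secret sharing~\cite{CC}, we then replace Reed--Solomon codes by algebraic-geometry codes.

\smallskip

Section~\ref{sec:setting} fixes the model and the codes. Section~\ref{sec:tools} constructs the test words and the encoding of $U$. Section~\ref{sec:protocol} assembles the protocol and proves Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves Theorems~\ref{thm:lower} and~\ref{thm:two}, and Section~\ref{sec:conclusion} lists open questions.

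\section{Setting and Techniques}\label{sec:setting}

\subsection{The Model}

The channels are indexed by $[n]=\{1,\dots,n\}$. Alice and Bob have independent private randomness, and Alice holds $s\in\{0,1\}^\ell$. In each round one of them sends on each channel a string whose length, possibly zero, is prescribed by the protocol. The cost is the sum of these lengths.

Eve holds a set $T\subseteq[n]$ with $|T|\leq t$. She sees the strings sent on $T$ and substitutes strings of her choice. A PSMT protocol must be \emph{reliable}, meaning that Bob outputs $s$ with probability one, and \emph{private}, meaning that the distribution of Eve's view does not depend on $s$. Both properties are required for every strategy of Eve.

Eve gains nothing by choosing her channels adaptively. Indeed, the probability of any given view equals the probability that a non-adaptive adversary, who holds the channels occurring in that view and makes the substitutions recorded in it, observes the recorded data.

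\subsection{Codes and Parameters}\label{sec:codes}

We need a chain of codes that are nearly MDS over a field whose size need not grow with $n$. The construction is standard.

\begin{lemma}\label{lem:codes}
Let $n\geq 1$ and $0<\varepsilon\leq1/4$. There are a field $\F_q$ with $1/\varepsilon\leq q\leq49/\varepsilon^2$, an integer $0\leq\gamma\leq\varepsilon n$, and linear codes $\C_\gamma\subset\C_{\gamma+1}\subset\dots\subset\C_{n-\gamma}\subseteq\F_q^n$ with $\dim\C_k=k$, such that:
\begin{itemize}
\item[(a)] every non-zero word of $\C_k$ has weight at least $n-k-\gamma+1$;
\item[(b)] any $k-\gamma$ coordinates of a uniformly random word of $\C_k$ are independent and uniform.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a prime $p$ with $3/\varepsilon+1\leq p\leq7/\varepsilon$ and let $q=p^2$. If $n\leq q$, take Reed--Solomon codes and $\gamma=0$.

Otherwise we use the following fact~\cite{TVZ}: for a prime $N\neq p$, the modular curve $X_0(N)$ over $\F_{p^2}$ has genus at most $(N+1)/12$ and at least $(p-1)(N+1)/12$ rational points. Put $x=12(n+1)/(p-1)$ and choose a prime $N$ with $x\leq N+1\leq2x$. Since $n>p^2$, we have $N>p$. The curve has at least $n+1$ rational points, and its genus $\gamma$ is at most $2(n+1)/(p-1)\leq\varepsilon n$.

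Fix a rational point $P$, and let $\C_k$ be the evaluation of the Riemann--Roch space $L((k+\gamma-1)P)$ at $n$ other rational points. The degree $k+\gamma-1$ lies between $2\gamma-1$ and $n-1$. Hence $\C_k$ has dimension $k$, distance at least $n-k-\gamma+1$ and dual distance at least $k-\gamma+1$~\cite[Section~2.2]{Stichtenoth}.
\end{proof}

We also use the Johnson bound, in the following form.

\begin{lemma}\label{lem:johnson}
Suppose that distinct words of a code of length $n$, over any alphabet, agree in at most $\theta n$ positions, and let $\sqrt\theta<\alpha\leq1$. Then at most $(\alpha-\theta)/(\alpha^2-\theta)$ codewords agree with a given word in $\alpha n$ or more positions.
\end{lemma}

\begin{proof}
Given $L\geq1$ such codewords, choose for each of them a function $[n]\to[0,1]$ with sum $\alpha n$, supported on its positions of agreement. The Cauchy--Schwarz inequality, applied to the sum of these functions, gives $(L\alpha n)^2/n\leq L\alpha n+L(L-1)\theta n$. This rearranges to the claim.
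\end{proof}

From here until the end of Section~\ref{sec:protocol}, where the assumption is removed, we suppose that
\[
g\leq n/100 .
\]
In particular $n\geq100$ and $t\geq0.495\,n$. Put $h=\lceil\ell/g\rceil$, apply Lemma~\ref{lem:codes} with $\varepsilon=g/(16nh^2)$, and set
\[
\eta=\left\lfloor\frac{2hn}{q}\right\rfloor,\qquad
\kappa=g-2\gamma-2\eta,\qquad
m=\left\lceil\frac{\ell}{\kappa\log q}\right\rceil,\qquad
u=\left\lceil\frac{5t}{9}\right\rceil .
\]
These choices give
\begin{equation}\label{eq:par}
\gamma,\eta\leq\frac{g}{8h},\qquad
\kappa\geq g\left(1-\frac1{2h}\right),\qquad
m\leq2h,\qquad
\frac n4+1\leq u\leq t .
\end{equation}
We regard the secret as an $m\times\kappa$ matrix over $\F_q$. A reader interested only in $n=2t+1$ may keep in mind that in this case the codes are Reed--Solomon codes, $\gamma=\eta=0$ and $\kappa=1$.

Symbols sent together on one channel are packed into one integer, so that $k$ symbols take $\lceil k\log q\rceil$ bits. A received string that is not such an encoding is read as zero.

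The code that carries the key is $\C:=\C_{t+\gamma+\kappa}$. The support of a matrix is the set of its non-zero columns.

\begin{lemma}\label{lem:main}
The code $\C$ has the following properties.
\begin{itemize}
\item[(a)] Its minimum distance is at least $t+2\eta+1$.
\item[(b)] There is a linear map $\varphi:\C\to\F_q^\kappa$ such that, for uniform $\x\in\C$ and $|T|\leq t$, the value $\varphi(\x)$ is uniform and independent of the restriction of $\x$ to $T$.
\item[(c)] For every matrix $Y$ with $n$ columns, there are at most $13$ matrices $\Delta'$ such that $|\supp\Delta'|\leq5n/18$ and all rows of $Y-\Delta'$ lie in $\C$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is Lemma~\ref{lem:codes}(a). For (b), take $\varphi$ surjective with kernel $\C_{t+\gamma}$. By Lemma~\ref{lem:codes}(b), the restriction to $T$ is uniform on every coset of this kernel. For (c), distinct matrices with rows in $\C$ share at most $n-t\leq0.505\,n$ columns. Lemma~\ref{lem:johnson} with $\alpha=13/18$ and $\theta=0.505$ gives a bound smaller than $14$.
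\end{proof}

We call the matrices $\Delta'$ in (c) the \emph{explanations} of $Y$, and we list them in lexicographic order. The list depends only on the cosets of the rows of $Y$ modulo $\C$. The map $\varphi$ is applied to matrices row by row.

\subsection{Three Ways of Sending a Message}

\begin{lemma}\label{lem:send}
Each of the following can be done in one round, with the same number of bits on every channel.
\begin{itemize}
\item[(a)] \emph{Broadcast.} A string of $O(g\log q)$ bits is delivered reliably at cost $O(n\log q)$. Encodings of distinct strings agree on fewer than $g$ channels.
\item[(b)] \emph{List transmission.} A string of $B$ bits is sent at cost $O(B+n\log q)$, and the receiver obtains at most two candidates, one of which is correct. Encodings of distinct strings agree on fewer than $n/10$ channels.
\item[(c)] \emph{Direct transmission.} If both parties know a set $U^*\subseteq T$ of size $u$, the secret is delivered reliably at cost $O(\ell+n\log q)$. The channels of $U^*$ carry zeros, and those of $T\setminus U^*$ carry fresh uniform symbols.
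\end{itemize}
\end{lemma}

\begin{proof}
In each case the message is spread over as many codewords as needed, and channel $j$ carries their $j$-th coordinates.

For (a) use $\C_{g-\gamma}$, which has dimension at least $g/2$ and distance at least $n-g+1=2t+1$.

For (b) use $\C_{\lfloor n/10\rfloor-\gamma}$. Its dimension is at least $n/12$, and distinct codewords agree in fewer than $n/10$ positions. The receiver keeps the strings whose encodings match what was received on at least $n-t$ channels. By Lemma~\ref{lem:johnson} with $\alpha=1/2$ and $\theta=1/10$, there are at most $8/3$ of them.

For (c) let $k_0=t-u+\gamma$ and $k_1=g+u-\gamma$, so that $k_1-k_0\geq2u-t\geq t/9$. Alice represents the secret by a sequence of cosets of $\C_{k_0}$ in $\C_{k_1}$. She draws a uniform word from each coset, and sends these words with the coordinates in $U^*$ set to zero. Eve sees at most $t-u$ other coordinates, and they are uniform by Lemma~\ref{lem:codes}(b). After deletion of $U^*$, the code $\C_{k_1}$ has distance at least $n-k_1-\gamma+1-u=2(t-u)+1$. Bob can therefore correct the remaining errors.
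\end{proof}

\section{Exposing and Naming Corrupted Channels}\label{sec:tools}

\subsection{Test Words}\label{sec:test}

Suppose that Bob has sent \emph{key words} $\x^{(1)},\dots,\x^{(m)}\in\C$ and a \emph{mask} $\x^{(0)}\in\C$. Alice has received $\y^{(i)}=\x^{(i)}+\e^{(i)}$, where every $\e^{(i)}$ is supported in $T$. Let
\[
S=\bigcup_{i=1}^m\supp\e^{(i)}
\]
be the set of positions in which the key words were altered. For $1\leq a\leq b\leq m$ and $\beta\in\F_q$, define the test word
\[
\w(a,b,\beta)=\y^{(0)}+\sum_{i=a}^b\beta^{\,i-a+1}\y^{(i)} .
\]
Its \emph{true error} is the same combination of the $\e^{(i)}$. The triple $(a,b,\beta)$ takes only $O(\log q)$ bits.

The algorithm below adapts Algorithm~1 of~\cite{SZ}; the distance argument behind it also underlies a lemma of Roth and Z\'emor on affine lines, reported in~\cite{Ligero}. In our version the coefficients have a short description, the mask always has coefficient one, and a given set $E$ of positions is disregarded.

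\begin{framed}
\begin{algo}\label{algo:test}
The input consists of $\y^{(0)},\dots,\y^{(m)}$ and a set $E\subseteq[n]$ with $|E|\leq t$. Put $r=\lfloor(t-|E|)/3\rfloor$. Deleting the coordinates in $E$ turns $\C$ into a code $\C^E$ of distance
\begin{equation}\label{eq:dist}
d_E\geq t-|E|+2\eta+1>3r+2\eta .
\end{equation}
Call a word \emph{close} if, after this deletion, it is the sum of a word of $\C^E$ and a vector of weight at most $r$. That vector is unique, and is called its \emph{residual}. Ties below are broken in a fixed order.
\begin{itemize}
\item[1.] If some test word is not close, output it.
\item[2.] Otherwise let $\f^{(0)}$ be the residual of $\y^{(0)}=\w(1,1,0)$, and write the residual of $\y^{(0)}+\y^{(i)}=\w(i,i,1)$ as $\f^{(0)}+\f^{(i)}$. Output $\w(1,m,\beta)$, where $\beta$ maximizes the weight of $\f^{(0)}+\sum_{i=1}^m\beta^i\f^{(i)}$.
\end{itemize}
\end{algo}
\end{framed}

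The selected triple depends only on $E$ and on the cosets of the $\y^{(i)}$ modulo $\C$.

\begin{lemma}\label{lem:test}
Assume that $E\subseteq T$, and let $W$ be the set of positions outside $E$ in which the true error of the output is non-zero. Then
\[
|W|>\frac{t-|E|}{3}\qquad\text{or}\qquad|S\setminus(E\cup W)|\leq\eta .
\]
\end{lemma}

\begin{proof}
All vectors in this proof have their coordinates in $E$ deleted. Suppose that $|W|\leq r$. The output is then close, so it was produced in step~2, and all test words are close.

Let $\f(a,b,\beta)=\f^{(0)}+\sum_{i=a}^b\beta^{i-a+1}\f^{(i)}$. Since $\f^{(i)}\equiv\y^{(i)}$ modulo $\C^E$, we have $\f(a,b,\beta)\equiv\w(a,b,\beta)$. Let $F_{a,b}$ be the union of the supports of $\f^{(0)},\f^{(a)},\dots,\f^{(b)}$. At each position of $F_{a,b}$, the entry of $\f(a,b,\beta)$ is a non-zero polynomial in $\beta$ of degree at most $m$. Averaging over $\beta$ and using $\lfloor nm/q\rfloor\leq\eta$, we find that
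\begin{equation}\label{eq:beta}
\text{for some $\beta$, the weight of $\f(a,b,\beta)$ is at least $|F_{a,b}|-\eta$.}
\end{equation}

Assume that $|F_{a,b}|\leq2r+2\eta$. For every $\beta$, the vector $\f(a,b,\beta)$ then differs from the residual of $\w(a,b,\beta)$ by a word of $\C^E$ of weight at most $3r+2\eta$. By~\eqref{eq:dist} it equals that residual, and~\eqref{eq:beta} gives the stronger bound $|F_{a,b}|\leq r+\eta$.

The set $F_{i,i}$ is the union of the supports of two residuals, so this argument gives $|F_{i,i}|\leq r+\eta$. As $F_{1,b+1}=F_{1,b}\cup F_{b+1,b+1}$, induction on $b$ shows that it also applies to $F:=F_{1,m}$.

The residual of the output is therefore $\f(1,m,\beta)$. It is also the true error of the output, because $|W|\leq r$. Hence $W\subseteq F$, and $|F\setminus W|\leq\eta$ by~\eqref{eq:beta} and the choice of $\beta$.

Finally, $W\subseteq T$, so for each $i$ the difference $\e^{(i)}-\f^{(i)}$ is a word of $\C^E$ supported in $(T\setminus E)\cup(F\setminus W)$. This set has at most $t-|E|+\eta<d_E$ elements, so the difference is zero. Thus $S\setminus E\subseteq F$, and $|S\setminus(E\cup W)|\leq\eta$.
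\end{proof}

One run of the algorithm either locates almost all of $S$ or exposes a third of the $t-|E|$ channels that may still be hidden. Alice would like to run it a second time, with $E$ equal to the set exposed by the first run. She does not know this set. However, either it is already large, or it is one of at most $13$ sets that she can compute, and she can try them all.

\begin{framed}
\begin{algo}\label{algo:all}
Alice has received the $m$ key words and $14$ masks, numbered $0,\dots,13$.
\begin{itemize}
\item[1.] She runs Algorithm~\ref{algo:test} with mask $0$ and $E=\emptyset$, obtaining $\w_0$.
\item[2.] She lets $E_1,\dots,E_{13}$ be the supports of the explanations of $\w_0$, completed with empty sets if there are fewer than $13$.
\item[3.] For $k=1,\dots,13$ she runs Algorithm~\ref{algo:test} with mask $k$ and $E=E_k$, obtaining $\w_k$.
\end{itemize}
\end{algo}
\end{framed}

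Step~3 is well defined because $|E_k|\leq5n/18\leq t$.

\begin{prop}\label{prop:dichotomy}
Let $U\subseteq T$ be the union of the supports of the true errors of $\w_0,\dots,\w_{13}$. If $|U|<u$, then $|S\setminus U|\leq\eta$ and $|S|\leq5n/18$.
\end{prop}

\begin{proof}
We have $|U|\leq u-1<5t/9$. Suppose that $|S\setminus U|>\eta$, and let $E\subseteq U$ be the support of the true error of $\w_0$. Lemma~\ref{lem:test} gives $|E|>t/3$. Since $|E|\leq5n/18$, that error is an explanation of $\w_0$, so $E=E_k$ for some $k$. Lemma~\ref{lem:test} applied to $\w_k$ now gives
\[
|U|>|E|+\frac{t-|E|}{3}>\frac{5t}{9},
\]
a contradiction. Hence $|S\setminus U|\leq\eta$, and by~\eqref{eq:par}
\[
|S|\leq\frac{5t}{9}+\eta=\frac{5n}{18}-\frac{5g}{18}+\eta\leq\frac{5n}{18}.\qedhere
\]
\end{proof}

\subsection{Reliable Transmission of a Set of Corrupted Channels}\label{sec:accuse}

Fix a graph $G$ on $[n]$, of degree bounded by an absolute constant, such that
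\begin{equation}\label{eq:expand}
\text{every set $I$ of at most $n/10$ vertices has at least $4|I|$ neighbours.}
\end{equation}
Such a graph can be built in polynomial time. For all large $n$, Alon~\cite{Alon} constructs a $100$-regular graph on $n$ vertices whose non-trivial eigenvalues are at most $20$ in absolute value. By Tanner's inequality~\cite{Tanner}, a set $I$ then has at least $|I|/(1/25+|I|/n)$ neighbours. For the finitely many remaining $n$, take the complete graph.

Fix also a partition of $[n]$ into consecutive intervals $J_1,\dots,J_g$ of length at most $\lceil n/g\rceil$. The \emph{offset} of an element is its position within its interval. Offsets serve to name a channel with $O(\log(n/g))$ bits; when $g=1$ an element is its own offset.

\begin{framed}
\begin{protocol}\label{prot:accuse}
Bob holds a set $U^*\subseteq[n]$ of size $u$. On channel $j$ he sends a string $Z_j(U^*)$ made of three parts:
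\begin{itemize}
\item[(i)] the $j$-th component of the list transmission of the characteristic vector of $U^*$;
\item[(ii)] the $j$-th component of the broadcast of $(|U^*\cap J_1|,\dots,|U^*\cap J_g|)$;
\item[(iii)] for each neighbour $v$ of $j$ in $G$, the offset of the $\lceil v/4\rceil$-th smallest element of $U^*$.
\end{itemize}
Alice receives $R_1,\dots,R_n$. She outputs a set $V$ of size $u$ for which
\[
T(V):=V\cup\{j:Z_j(V)\neq R_j\}
\]
has at most $t$ elements.
\end{protocol}
\end{framed}

Part (iii) makes sense because $u\geq\lceil n/4\rceil$.

\begin{prop}\label{prop:accuse}
Protocol~\ref{prot:accuse} costs $O(n\log q)$ bits. If $U^*\subseteq T$, then Alice outputs $U^*$, whatever Eve does.
\end{prop}

\begin{proof}
The cost follows from Lemma~\ref{lem:send}, the bounded degree of $G$ and the inequality $n/g\leq q$.

If $U^*\subseteq T$, then $T(U^*)\subseteq T$, so $U^*$ is an admissible output. Suppose that two different sets $V_1,V_2$ are admissible, and let $I$ be the complement of $T(V_1)\cup T(V_2)$. Then $Z_j(V_1)=Z_j(V_2)$ for all $j\in I$, and
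\begin{equation}\label{eq:count}
|I|\geq n-2t+|T(V_1)\cap T(V_2)|\geq g+|V_1\cap V_2| .
\end{equation}

Since $V_1\neq V_2$, part (i) forces $|I|<n/10$. Since $|I|\geq g$, part (ii) forces $V_1$ and $V_2$ to have equally many elements in every interval. For every $a$, their $a$-th smallest elements therefore lie in the same interval.

By~\eqref{eq:expand}, the numbers $\lceil v/4\rceil$, where $v$ runs over the neighbours of $I$, take at least $|I|$ distinct values. For each such value $a$, part (iii) shows that the $a$-th smallest elements of $V_1$ and $V_2$ also have the same offset, so they are equal. Thus $|V_1\cap V_2|\geq|I|$, which contradicts~\eqref{eq:count}.
\end{proof}

An admissible set is necessarily a candidate of the list transmission in part (i), so Alice has at most two sets to examine.

\section{The Four-Round Protocol}\label{sec:protocol}

We can now state the complete protocol. Parts of a message that are not used are filled with zeros, so that all lengths are fixed in advance.

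\begin{framed}
\begin{protocol}\label{prot:main}
Alice holds a secret $s\in\F_q^{m\times\kappa}$.
\begin{itemize}
\item[I.] Bob draws $m+14$ independent uniform words of $\C$: the key words, which form the rows of a matrix $X$, and masks $\z_0,\dots,\z_{13}$. He sends their $j$-th coordinates on channel~$j$.

\item[II.] Alice receives $Y=X+\Delta$ and the altered masks, and runs Algorithm~\ref{algo:all}.
\begin{itemize}
\item[(i)] She broadcasts the $14$ triples that define $\w_0,\dots,\w_{13}$.
\item[(ii)] She forms a binary string $M$ that contains $\w_0,\dots,\w_{13}$ and, for each explanation $\Delta'$ of $Y$, the pair
\[
\bigl(\supp\Delta',\ s+\varphi(Y-\Delta')\bigr).
\]
She sends $M$ by list transmission.
\end{itemize}

\item[III.] From the triples Bob computes the codewords $\cc_0,\dots,\cc_{13}$ that the test words would equal in the absence of errors. After discarding ill-formed strings, he has one or two candidates for $M$. He lets $\pi$ be the first position in which they differ, or $\pi=1$ if there is only one. A candidate whose bit in position $\pi$ is $\sigma$ is called $M_\sigma$.
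\begin{itemize}
\item[(i)] For each candidate he computes the set $U_\sigma$ of positions in which, for some $k$, the $k$-th word of $M_\sigma$ differs from $\cc_k$. He calls $\sigma$ \emph{heavy} if $|U_\sigma|\geq u$.
\item[(ii)] He broadcasts $\pi$ and the set of heavy values.
\item[(iii)] For each heavy $\sigma$ he sends the set $U^*_\sigma$ of the $u$ smallest elements of $U_\sigma$, using a separate copy of Protocol~\ref{prot:accuse}.
\end{itemize}

\item[IV.] Alice broadcasts the bit $\sigma$ that $M$ has in position $\pi$. If $\sigma$ is heavy, she decodes $U^*_\sigma$ and uses it to send $s$ by direct transmission. She ignores the other copy of Protocol~\ref{prot:accuse}.
\end{itemize}
\emph{Output.} If $\sigma$ is heavy, Bob outputs the result of the direct transmission. Otherwise he takes a pair $(F,v)$ in $M_\sigma$ with $|F\setminus U_\sigma|\leq\eta$ and outputs $v-\varphi(X)$.
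\end{protocol}
\end{framed}

\begin{prop}\label{prop:secure}
Protocol~\ref{prot:main} is reliable and private.
\end{prop}

\begin{proof}
We treat the two properties in turn.

\emph{Reliability.} All broadcasts arrive intact and $M$ is one of Bob's candidates. For the bit $\sigma$ of step~IV we therefore have $M_\sigma=M$, and $U_\sigma$ is the set $U\subseteq T$ of Proposition~\ref{prop:dichotomy}.

If $\sigma$ is heavy, then $U^*_\sigma\subseteq T$. Alice recovers this set by Proposition~\ref{prop:accuse}, and Bob obtains $s$ by Lemma~\ref{lem:send}(c).

If $\sigma$ is not heavy, Proposition~\ref{prop:dichotomy} shows that $\Delta$, whose support is $S$, is an explanation of $Y$ and that $|S\setminus U|\leq\eta$. So Bob finds a suitable pair. Let $\Delta'$ be the explanation behind the pair $(F,v)$ that he takes. The rows of $\Delta-\Delta'$ are codewords supported in $T\cup F$, a set of at most $t+\eta$ positions. They vanish by Lemma~\ref{lem:main}(a). Hence $v=s+\varphi(X)$, and Bob outputs $s$.

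\emph{Privacy.} Fix Eve's randomness and condition on her view of step~I, that is, on the restrictions to $T$ of all of Bob's words. This fixes the errors that she introduces, and with them the cosets of all the words that Alice receives. It therefore fixes the $14$ triples and the list of explanations of~$Y$.

Let $\mathcal D$ be the space of words of $\C$ that vanish on $T$. Under the conditioning, Bob's words are independent, and each is uniform on a fixed coset of $\mathcal D$. The word $\cc_k$ is $\z_k$ plus a fixed combination of the rows of $X$. Given $X$, the words $\cc_k$ are thus independent and uniform on cosets of $\mathcal D$, and these cosets do not depend on $X$. So $(\cc_0,\dots,\cc_{13})$ is independent of $X$. By Lemma~\ref{lem:main}(b), $\varphi(X)$ is uniform. It follows that the distribution of
\[
\Omega=\bigl(\cc_0,\dots,\cc_{13},\ s+\varphi(X)\bigr)
\]
does not depend on $s$.

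Alice's messages in step~II are functions of $\Omega$. Indeed, $\w_k$ is $\cc_k$ plus a fixed vector, and
\[
s+\varphi(Y-\Delta')=\bigl(s+\varphi(X)\bigr)+\varphi(\Delta-\Delta'),
\]
where the last term is fixed. Eve's substitutions in step~II are consequently functions of $\Omega$ as well. Bob computes step~III from what he received and from the $\cc_k$ alone. This is true even for a forged candidate, since the triples were broadcast. Hence step~III and the bit $\sigma$ are also functions of $\Omega$.

All that remains is the direct transmission. It takes place only with a set $U^*_\sigma\subseteq T$, and then shows Eve zeros and fresh uniform symbols. Her whole view thus has a distribution that does not depend on $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Communication.} We go through the steps of Protocol~\ref{prot:main}.
\begin{itemize}
\item Step~I costs $n\lceil(m+14)\log q\rceil\leq n\ell/\kappa+O(n\log q)$ bits. By~\eqref{eq:par},
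\[
\frac{\ell}{\kappa}\leq\frac{\ell}{g}\left(1+\frac1h\right)\leq\frac{\ell}{g}+1 .
\]
\item In step~II the triples have $O(\log q)$ bits and $M$ has $O(\ell+n\log q)$ bits. The step costs $O(\ell+n\log q)$.
\item In step~III the position $\pi$ has $O(g\log q)$ bits, because $\ell\leq gq$ and $n\leq gq$. Together with the two copies of Protocol~\ref{prot:accuse}, the step costs $O(n\log q)$.
\item Step~IV costs $O(\ell+n\log q)$.
\end{itemize}
We have $\log q=O(\log(n/g)+\log h)$. Since $h\leq(n/g)(1+\ell/n)$, we also have $n\log h\leq n\log(n/g)+2\ell$. As $n\leq3t$, the total is
\[
\frac{n\ell}{g}+O\left(\ell+t\log\frac{2n}{g}\right).
\]

\emph{The case $g>n/100$.} Here it suffices to achieve cost $O(\ell+t)$. If $t\geq50$, let $g'=\lfloor t/50\rfloor\leq g$ and run Protocol~\ref{prot:main} on $n'=2t+g'$ of the channels. Since $100\leq n'/g'\leq201$, the preceding analysis applies and gives cost $O(\ell+t)$. If $t<50$, run the two-round protocol of~\cite{SZ} on $2t+1$ channels. It takes polynomial time and costs $O(\ell)$.

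\emph{Running time.} Instead of using Lemma~\ref{lem:codes}, take a prime $q$ between $Q=\max\{n,1/\varepsilon\}$ and $2Q$, and Reed--Solomon codes with $\gamma=0$. All the proofs are unchanged, except that now $\log q=O(\log n+\log h)$. On the $O(t)$ channels in use, the additive term becomes $O(\ell+t\log(2t))$.

Algorithm~\ref{algo:test} makes at most $m^2q$ calls to a unique decoder, and $m$ and $q$ are polynomial in $n$ and $\ell$. The Guruswami--Sudan algorithm~\cite{GS} lists in polynomial time the words of a Reed--Solomon code of dimension $k$ that agree with a given word in more than $\sqrt{kn}$ positions. This covers both of our uses of list decoding, since $\sqrt{0.505}<13/18$ and $\sqrt{0.1}<1/2$. A matrix is decoded one row at a time, discarding after each row the partial candidates that disagree in too many columns. By Lemma~\ref{lem:johnson}, only a constant number survive each time. The other computations are linear algebra, unique decoding and the construction of $G$.
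\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Any Number of Rounds}

In this section $g\geq1$ is arbitrary. Consider a PSMT protocol run without tampering, and let $\tau_j$ be the complete transcript of channel $j$. By privacy, the joint distribution of any $t$ transcripts does not depend on the secret. In particular the entropy $H_j$ of $\tau_j$ does not depend on it, and the cost of the protocol is at least $\sum_jH_j$. We bound this sum. The result therefore also applies to the expected cost of variable-length protocols, if the transcripts of each channel are encoded in a prefix-free way.

\begin{lemma}\label{lem:splice}
Two untampered executions with different secrets have equal transcripts on at most $n-t-1$ channels.
\end{lemma}

\begin{proof}
Suppose that they agree outside a set $T$ of size $t$. Run Alice with her secret and coins from the first execution, and Bob with his coins from the second. On $T$, let Eve deliver to Alice the strings of the first execution and to Bob those of the second. By induction on the rounds, each party has the same view as in its own execution. Bob then outputs the wrong secret.
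\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the secret be uniform, and let $A$ and $B$ be disjoint sets of $t$ and $g$ channels. The secret is independent of $\tau_A$, and by Lemma~\ref{lem:splice} it is determined by $\tau_{A\cup B}$. Hence $\sum_{j\in B}H_j\geq\ell$. Averaging over $B$ gives $\sum_jH_j\geq n\ell/g$.

The second bound uses the collision argument of Kilian and Nisan (see~\cite{CCX}). Let $|A|=t-1$ and fix two different secrets. Draw $\tau$ with the first secret, and then draw $\tau'$ with the second, conditioned on $\tau'_A=\tau_A$. By Lemma~\ref{lem:splice}, they agree on at most $g$ of the $t+g+1$ channels outside $A$.

For $j\notin A$, privacy shows that $\tau_j$ and $\tau'_j$ are identically distributed given $\tau_A$, and they are conditionally independent. By Jensen's inequality they coincide with probability at least $2^{-H(\tau_j\mid\tau_A)}\geq2^{-H_j}$. Therefore
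\[
\sum_{j\notin A}2^{-H_j}\leq g .
\]
By convexity, the average of $H_j$ over $j\notin A$ is at least $\log((t+g+1)/g)$. Averaging over $A$ gives $\sum_jH_j\geq n\log(1+(t+1)/g)$.

It remains to compare this with $(t/3)\log(2n/g)$. If $g\geq t$, then $n\log(1+t/g)\geq nt/g\geq t$, while $\log(2n/g)\leq3$. If $g<t$, then $2n/g\leq4(1+t/g)\leq(1+t/g)^3$. The comparison follows in both cases.
\end{proof}

\subsection{Two Rounds}

The hypothesis of Theorem~\ref{thm:two} holds whenever Bob's message consists of independent uniform words of MDS codes of dimension at least $t+1$. Nothing is assumed about Alice's reply.

We use the Efron--Stein decomposition~\cite[Section~8.3]{ODonnell}. On a finite product probability space, every real function can be written as $f=\sum_Jf^J$, where $J$ ranges over sets of coordinates, $f^J$ depends only on the coordinates in $J$, the terms are pairwise orthogonal, and $f^\emptyset=\Ex f$. The conditional expectation of $f$ given the coordinates in $A$ is $P_Af=\sum_{J\subseteq A}f^J$.

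\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $(X_1,\dots,X_n)$ be Bob's message. Fix a channel $i$, a possible value $a$ of $X_i$, and two secrets, which we call $0$ and $1$. Let $N=[n]\setminus\{i\}$, so that $|N|=2t$, and let $\mu$ be the product of the distributions of the $X_j$ for $j\in N$. Fix a string $z$. Let $f_s(y)$ be the probability that Alice sends $z$ on channel $i$ when her secret is $s$ and she receives $a$ on channel $i$ and $y$ on $N$.

\emph{Privacy.} Let Eve hold $t$ channels, including $i$. She writes $a$ on channel $i$ and a fresh sample of $X_j$ on each other channel $j$ that she holds. The $t+1$ untouched strings are independent, so Alice receives $y$ with distribution $\mu$. Since Eve sees the reply on channel $i$, we have
\[
\Ex_\mu f_0=\Ex_\mu f_1=:p .
\]
As $0\leq f_s\leq1$, the norms in $L^2(\mu)$ satisfy $\|f_s\|\leq\sqrt p$.

\emph{Reliability.} Let $X$ denote Bob's message on $N$, conditioned on $X_i=a$. Any $t$ coordinates of $X$ are distributed as under $\mu$. Split $N$ into two sets $A,B$ of size $t$. We claim that
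\begin{equation}\label{eq:zero}
P_Af_0(X)\cdot P_Bf_1(X)=0\quad\text{with probability one.}
\end{equation}
Otherwise there is a possible value $x$ of $X$ with two continuations. In the first, Eve holds $B$ and alters $x$ there, and Alice, with secret $0$, sends a reply $Z^0$ with $Z^0_i=z$. In the second, Eve holds $A$ and alters $x$ there, and Alice, with secret $1$, sends a reply $Z^1$ with $Z^1_i=z$. In both, Eve can make Bob receive $(Z^0_A,z,Z^1_B)$. With the same coins he then errs in one of the two. This proves~\eqref{eq:zero}.

\emph{The bound on $p$.} Write $P_Af=L_Af+R_Af$, where $L_Af$ collects the terms with $|J|\leq t/2$. Each product $f_0^Jf_1^{J'}$ occurring in $L_Af_0\cdot L_Bf_1$ depends on at most $t$ coordinates, so its mean under $X$ equals its mean under $\mu$. Since $J$ and $J'$ are disjoint, this mean is zero unless both are empty. Hence $L_Af_0(X)\cdot L_Bf_1(X)$ has mean $p^2$.

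Now take expectations under $X$ in the identity
\[
P_Af_0\cdot P_Bf_1=L_Af_0\cdot L_Bf_1+R_Af_0\cdot P_Bf_1+L_Af_0\cdot R_Bf_1 .
\]
Each single factor depends on at most $t$ coordinates, so it has the same norm under $X$ as under $\mu$. By~\eqref{eq:zero} and the Cauchy--Schwarz inequality,
\[
p^2\leq\sqrt p\,\bigl(\|R_Af_0\|+\|R_Bf_1\|\bigr).
\]
Choose the splitting uniformly at random. A given set $J$ lies in $A$ with probability at most $2^{-|J|}$, so $\Ex\|R_Af_0\|^2\leq2^{-t/2}p$, and the same holds for $R_Bf_1$. Averaging the last display yields $p^2\leq2^{1-t/4}p$.

Every string $z$ thus has probability at most $2^{1-t/4}$ under the attack described above. Alice's reply on channel $i$ takes at least $2^{t/4-1}$ values, and so has at least $t/4-1$ bits.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that four rounds are enough to perform PSMT with communication within a constant factor of what any protocol needs, for every number of channels, every admissible threshold and every length of the secret. For $n=2t+1$ the protocol is efficient, and its rate is asymptotically optimal, constant included, for every secret of length $\omega(\log n)$.

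We do not know whether $O(n\log n)$ bits suffice for $n=2t+1$ in two or three rounds. Theorem~\ref{thm:two} excludes this for two rounds only when the first message is $(t+1)$-wise independent, and says nothing about other first messages.

It would also be interesting to find the optimal communication in the Network Coding model of~\cite{SZ}, where Eve's eavesdropping and tampering vectors may differ. Our direct transmission relies on the fact that discarding a channel on which Eve has written also removes one of her observations, so it does not carry over to that model as it stands.

\end{document}
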